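# A SHORT PROOF OF GORGODZE'S NECESSARY CONDITIONS FOR NEUTRAL OPTIMAL PROBLEMS WITH NON-FIXED INITIAL MOMENT

Claude

*Autonomous unpublished manuscript*

Fix an interval $J=[a,b]$ and open sets $O\subset\mathbb R^n$, $G\subset\mathbb R^r$. Two delays $\tau,\eta:\mathbb R\to\mathbb R$ are given. The first is absolutely continuous, with $\tau(t)\le t$ and $\dot\tau>0$ almost everywhere. The second is of class $C^1$, with $\eta(t)<t$ and $\dot\eta>0$. Their inverses $\gamma=\tau^{-1}$ and $\sigma=\eta^{-1}$ are then locally absolutely continuous and $C^1$, respectively. Write $\rho=\min\{\tau,\eta\}$ and $J_1=[\rho(a),b]$, and denote iterates by $\eta^i,\sigma^i$.

Let $M\subset O$ and $V\subset G$ be bounded and convex, and let $U\subset G$ be arbitrary. We use three classes of functions:

- $\Delta$ consists of the $C^1$ functions $\varphi:J_1\to M$, with $\|\varphi\|=|\varphi(a)|+\sup|\dot\varphi|$;
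- $\Omega_1$ consists of the measurable $u:J\to U$ whose range has compact closure in $G$;
- $\Omega_2$ consists of the measurable $v:J\to V$.

The $n\times n$ matrix $A(t,v)$ and its derivative $A_v$ are continuous on $J\times V$. The map $Q=(q^0,\dots,q^l)^T:J^2\times O^2\to\mathbb R^{l+1}$ is $C^1$. The function $f:J\times O^2\times G\to\mathbb R^n$ is measurable in $t$, continuous in $(x_1,x_2,u)$ and $C^1$ in $(x_1,x_2)$. For all compact $K\subset O$, $W\subset G$ there is $m_{K,W}\in L^1(J)$ such that $|f|+|f_{x_1}|+|f_{x_2}|\le m_{K,W}(t)$ on $J\times K^2\times W$.

An *element* is a tuple $\mu=(t_0,t_1,x_0,\varphi,u,v)\in J^2\times O\times\Delta\times\Omega_1\times\Omega_2$ with $t_0<t_1$. It determines the problem
$$\dot x(t)=A(t,v(t))\dot x(\eta(t))+f(t,x(t),x(\tau(t)),u(t)),\quad t\in[t_0,t_1],\tag{1}$$
$$x(t)=\varphi(t),\quad t\in[\rho(t_0),t_0),\qquad x(t_0)=x_0.\tag{2}$$

**Definition 1.** A *solution* for $\mu$ is a function $x:[\rho(t_0),t_1]\to O$ that obeys (2), is absolutely continuous on $[t_0,t_1]$, and obeys (1) almost everywhere.

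**Definition 2.** We call $\mu$ *admissible* if it has a solution with $q^i(t_0,t_1,x_0,x(t_1))=0$ for $i=1,\dots,l$.

**Definition 3.** Let $\tilde\mu=(\tilde t_0,\tilde t_1,\tilde x_0,\tilde\varphi,\tilde u,\tilde v)$ be admissible, with solution $\tilde x$. We call it *locally optimal* if, for some $\delta>0$ and some compact $K_0\subset O$, it minimizes $q^0(t_0,t_1,x_0,x(t_1))$ among the admissible elements with
$$|t_0-\tilde t_0|+|t_1-\tilde t_1|+|x_0-\tilde x_0|+\|\varphi-\tilde\varphi\|+\|f^u-f^{\tilde u}\|_{K_0}+\sup_J|v-\tilde v|\le\delta .$$
Here $f^u(t,x_1,x_2)=f(t,x_1,x_2,u(t))$ and $\|g\|_{K_0}=\int_J\sup_{K_0^2}(|g|+|g_{x_1}|+|g_{x_2}|)\,dt$.

Put $\tilde f=f^{\tilde u}$, $\tilde A(t)=A(t,\tilde v(t))$, $\gamma_0=\gamma(\tilde t_0)$ and $\sigma_0=\sigma(\tilde t_0)$. The argument $[t]$ abbreviates $(t,\tilde x(t),\tilde x(\tau(t)))$. The symbol $\tilde A_v(t)y$ denotes the Jacobian of $v\mapsto A(t,v)y$ at $\tilde v(t)$. A tilde on a derivative of $Q$ indicates evaluation at $(\tilde t_0,\tilde t_1,\tilde x_0,\tilde x(\tilde t_1))$. We often omit the argument $t$, writing for instance $x(\tau)$ for $x(\tau(t))$. Finally, let
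$$\nu_0=(\tilde t_0,\tilde x_0,\tilde\varphi(\tau(\tilde t_0))),\qquad \nu_1=(\gamma_0,\tilde x(\gamma_0),\tilde x_0),$$
$$\nu_2=(\gamma_0,\tilde x(\gamma_0),\tilde\varphi(\tilde t_0)),\qquad \nu_3=(\tilde t_1,\tilde x(\tilde t_1),\tilde x(\tau(\tilde t_1))).$$

The three theorems below are due to Gorgodze [1]. They share the following hypothesis.

**(H)** The element $\tilde\mu$ is locally optimal, $\tilde t_0,\tilde t_1\in(a,b)$, the control $\tilde v$ is piecewise continuous, and $\gamma_0,\sigma_0\in(\tilde t_0,\tilde t_1)$. For some integers $m_1,m_2\ge0$,
$$\gamma_0\in(\eta^{m_1+1}(\tilde t_1),\eta^{m_1}(\tilde t_1)),\qquad \sigma_0\in(\eta^{m_2+1}(\tilde t_1),\eta^{m_2}(\tilde t_1)).$$

Let $\Sigma$ consist of $\tilde t_0$, $\tilde t_1$, the points $\sigma^i(\gamma_0)$ for $1\le i\le m_1$, and the points $\sigma^i(\sigma_0)$ for $0\le i\le m_2$. Condition $(\mathrm L^-)$, respectively $(\mathrm L^+)$, says that the following limits exist and are finite when all time arguments approach from the left, respectively from the right:
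$$f_0^\pm=\lim_{\omega\to\nu_0}\tilde f(\omega),\qquad f_1^\pm=\lim_{(\omega_1,\omega_2)\to(\nu_1,\nu_2)}[\tilde f(\omega_1)-\tilde f(\omega_2)],\qquad f_2^\pm=\lim_{\omega\to\nu_3}\tilde f(\omega),$$
$$\dot\gamma^\pm=\lim_{t\to\tilde t_0}\dot\gamma(t),\qquad A_s^\pm=\lim_{t\to s}\tilde A(t)\ \ (s\in\Sigma),\qquad \dot{\tilde x}(\eta(\tilde t_1^\pm))=\lim_{t\to\tilde t_1}\dot{\tilde x}(\eta(t)).$$
We then set
$$c_0^\pm=A^\pm_{\tilde t_0}\dot{\tilde\varphi}(\eta(\tilde t_0))+f_0^\pm,\qquad c_1^\pm=A^\pm_{\tilde t_1}\dot{\tilde x}(\eta(\tilde t_1^\pm))+f_2^\pm .$$

**Theorem 1.** *Assume* (H) *and* $(\mathrm L^-)$. *One can find a row vector $\pi=(\pi_0,\dots,\pi_l)\ne0$ with $\pi_0\le0$, and a solution $\chi,\psi$ of*
$$\begin{cases}\dot\chi=-\psi\tilde f_{x_1}[t]-\psi(\gamma)\tilde f_{x_2}[\gamma]\dot\gamma,\\ \psi=\chi+\psi(\sigma)\tilde A(\sigma)\dot\sigma,\end{cases}\quad t\in[\tilde t_0,\tilde t_1],\qquad\psi(t)=0,\quad t>\tilde t_1,\tag{3}$$
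*with the following properties. For all $\varphi\in\Delta$, $u\in\Omega_1$ and $v\in\Omega_2$,*
$$\int_{\tau(\tilde t_0)}^{\tilde t_0}\psi(\gamma)\tilde f_{x_2}[\gamma]\dot\gamma\,(\varphi-\tilde\varphi)\,dt+\int_{\eta(\tilde t_0)}^{\tilde t_0}\psi(\sigma)\tilde A(\sigma)\dot\sigma\,(\dot\varphi-\dot{\tilde\varphi})\,dt\le0,\tag{4}$$
$$\int_{\tilde t_0}^{\tilde t_1}\psi\,(f^u[t]-\tilde f[t])\,dt\le0,\tag{5}$$
$$\int_{\tilde t_0}^{\tilde t_1}\psi\tilde A_v\dot{\tilde x}(\eta)\,(v-\tilde v)\,dt\le0.\tag{6}$$
*At the endpoints,*
$$\pi\tilde Q_{x_0}=-\chi(\tilde t_0),\qquad\pi\tilde Q_{x_1}=\chi(\tilde t_1),\tag{7}$$
$$\begin{aligned}\pi\tilde Q_{t_0}&\ge\chi(\tilde t_0)c_0^-+\psi(\sigma_0^-)A^-_{\sigma_0}[c_0^--\dot{\tilde\varphi}(\tilde t_0)]\dot\sigma(\tilde t_0)+\psi(\gamma_0^-)f_1^-\dot\gamma^-,\\ \pi\tilde Q_{t_1}&\ge-\psi(\tilde t_1)c_1^-.\end{aligned}\tag{8}$$

**Theorem 2.** *Under* (H) *and* $(\mathrm L^+)$, *the conclusion of Theorem 1 holds with both inequalities in* (8) *reversed and every superscript $-$ replaced by $+$.*

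**Theorem 3.** *Assume* (H). *Suppose that $\dot\gamma(\tilde t_0)$ exists, that $\tilde f$ is continuous at $\nu_0,\dots,\nu_3$, that $\tilde A$ is continuous at the points of $\Sigma$, and that $\dot{\tilde x}(\eta(t))$ is continuous at $\tilde t_1$. Then the conclusion of Theorem 1 holds with* (8) *replaced by*
$$\begin{aligned}\pi\tilde Q_{t_0}&=\chi(\tilde t_0)c_0+\psi(\sigma_0)\tilde A(\sigma_0)[c_0-\dot{\tilde\varphi}(\tilde t_0)]\dot\sigma(\tilde t_0)+\psi(\gamma_0)[\tilde f(\nu_1)-\tilde f(\nu_2)]\dot\gamma(\tilde t_0),\\ \pi\tilde Q_{t_1}&=-\psi(\tilde t_1)c_1,\end{aligned}$$
*where $c_0=\tilde A(\tilde t_0)\dot{\tilde\varphi}(\eta(\tilde t_0))+\tilde f(\nu_0)$ and $c_1=\tilde A(\tilde t_1)\dot{\tilde x}(\eta(\tilde t_1))+\tilde f(\nu_3)$.*

The quantities $\dot{\tilde x}(\eta(\tilde t_1^\pm))$ and $\dot\gamma(\tilde t_0)$ occur in the conclusions of [1], so we have listed their existence among the hypotheses. Theorem 3 needs no continuity of $\dot\tau$ or $\dot\gamma$. Piecewise continuity of $\tilde v:J\to V$ is understood with one-sided limits in $V$. We use only its consequence, by compactness, that $A$ and $A_v$ are bounded on $\{(t,v)\in J\times V:|v-\tilde v(t)|\le\delta'\}$ for some $\delta'>0$.

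The report [1] indicates a proof based on formulas for the differential of the solution with respect to the initial data and the right-hand side. Formulas of this kind, together with continuous dependence theorems, are developed in [2]. Later results on neutral problems are in [3, 4]. From this line of work we borrow the use of an auxiliary equation with a continuous unknown.

The simplification comes from the form (9) that we give to this equation. There the initial moment enters only through three switching times, so moving it amounts to three needle variations. One integration by parts then handles these together with the variations of $x_0,\varphi,u,v$. We need no differential of the trajectory, no continuous dependence theorem for integrally small perturbations, and no approximation of convex combinations of controls.

The remaining tools are classical. For ordinary differential equations, packets of needles and the concluding compactness argument are described in [5], where the latter is attributed to Dubovitskii and Milyutin. A contraction in Bielecki's weighted norm is applied to needle variations in [6], which builds on a proof by Michel. Lemma 4 is a version of the multiplier rule obtained from Brouwer's theorem; compare [7]. All four lemmas are proved here.

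We treat the three theorems at once. Let $S$ be $(-\infty,0]$, $[0,\infty)$ or $\mathbb R$ for Theorem 1, 2 or 3, respectively. A superscript $*$ stands for $-$, for $+$, or for the value at the point. In each case
$$\gamma(\tilde t_0+\theta)=\gamma_0+\dot\gamma^*\theta+o(\theta),\qquad\theta\in S.$$
Put $h=\min_J(t-\eta(t))>0$. The letter $C$ denotes constants, and $\|\cdot\|_1$ is the norm of $L^1(J)$.

Let $K=\tilde\varphi(J_1)\cup\tilde x([\tilde t_0,\tilde t_1])$. Multiply $f$ by a smooth function of $(x_1,x_2)$ that has compact support in $O^2$ and equals $1$ near $K^2$, and extend the product by zero. We call this product $f$ until optimality is invoked. For an element $\mu$, consider
$$\dot z=A(t,v)\dot z(\eta)+F_\mu(t,z,z(\tau)),\quad t\in J,\qquad z(t)=x_0,\quad t\le a,\tag{9}$$
where
$$\begin{aligned}F_\mu(t,x_1,x_2)={}&\mathbf 1_{t\ge t_0}\,[A(t,v)\dot\varphi(\eta)+f(t,x_1,\varphi(\tau),u)]-\mathbf 1_{t\ge\sigma(t_0)}\,A(t,v)\dot\varphi(\eta)\\&+\mathbf 1_{t\ge\gamma(t_0)}\,[f(t,x_1,x_2,u)-f(t,x_1,\varphi(\tau),u)].\end{aligned}$$
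Before $t_0$ we have $F_\mu=0$, so steps of length $h$ give $z=x_0$ there. After $t_0$, the equation uses $\varphi(\tau)$ in place of $z(\tau)$ exactly when $\tau(t)<t_0$. It uses $\dot\varphi(\eta)$ in place of $\dot z(\eta)=0$ exactly when $\eta(t)<t_0$. Thus, up to time $t_1$, (9) is equivalent to (1), (2), with $x=z$ on $[t_0,t_1]$.

The linearization of (9) at $\tilde\mu$ is the operator
$$\mathcal Ld=\dot d-\tilde A\dot d(\eta)-B_1d-B_2d(\tau),\qquad B_1=\mathbf 1_{t\ge\tilde t_0}\tilde f_{x_1}[t],\quad B_2=\mathbf 1_{t\ge\gamma_0}\tilde f_{x_2}[t].$$

**Lemma 1.** *There are $(l+1)\times n$ matrix functions on $[a,\tilde t_1]$, an absolutely continuous $X$ and a bounded measurable $\Psi$, such that*
$$X(t)=\tilde Q_{x_1}+\int_t^{\tilde t_1}[\Psi B_1+(\Psi B_2)(\gamma)\dot\gamma]\,ds,\qquad\Psi=X+(\Psi\tilde A)(\sigma)\dot\sigma,\tag{10}$$
*where terms evaluated beyond $\tilde t_1$ are zero. The limits $\Psi(\tilde t_0^*)$, $\Psi(\sigma_0^*)$, $\Psi(\gamma_0^*)$ exist, and in the case of Theorem 3, $\Psi$ is continuous at these three points. Every absolutely continuous $d$ that equals a constant $\xi$ for $t\le a$ satisfies*
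$$\tilde Q_{x_1}d(\tilde t_1)=X(\tilde t_0)\xi+\int_a^{\tilde t_1}\Psi\,\mathcal Ld\,dt.\tag{11}$$

*Proof.* Within $J$, the map $\sigma$ advances time by at least $h$. Iterating the second equation a bounded number of times therefore expresses $\Psi$ linearly through $X$, with $|\Psi(t)|\le C\max_{[t,\tilde t_1]}|X|$. The first equation becomes a linear equation for $X$ whose integrand is bounded by $\kappa(s)\max_{[s,\tilde t_1]}|X|$, with $\kappa$ integrable. Successive approximations converge, since the $j$-th difference is at most $C(\int\kappa)^j/j!$.

By (H), the $\sigma$-orbits of $\tilde t_0$ and $\gamma_0$ pass $\tilde t_1$ without meeting it. Near the first orbit point beyond $\tilde t_1$ we have $\Psi=0$, and the intermediate orbit points lie in $\Sigma$. Since $\sigma$ is increasing, backward induction in the second equation gives the stated limits, or continuity.

For (11), integrate $(Xd)^{\cdot}=X\dot d+\dot Xd$ over $[a,\tilde t_1]$ and insert
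$$X=\Psi-(\Psi\tilde A)(\sigma)\dot\sigma,\qquad\dot X=-\Psi B_1-(\Psi B_2)(\gamma)\dot\gamma.$$
Take $\sigma(t)$ and $\gamma(t)$ as new variables in the two advanced terms. The result is $\int_a^{\tilde t_1}\Psi\mathcal Ld$, because $\dot d(\eta)=0$ before $\sigma(a)$ and $B_2=0$ before $\gamma(a)$. Finally, $\dot X=0$ before $\tilde t_0$, so $X(a)=X(\tilde t_0)$. ∎

Let $P$ be the finite set of points $\eta^i(\tilde t_1)$, $i\ge0$, that lie in $[\tilde t_0,\tilde t_1]$. By (H), it contains neither $\gamma_0$ nor $\sigma_0$, and hence not $\tilde t_0=\eta(\sigma_0)$.

For $(\varphi,u,v)\in\Delta\times\Omega_1\times\Omega_2$, put $g(t)=f^u[t]-\tilde f[t]$ and
$$w=\mathbf 1_{t\ge\tilde t_0}\tilde A_v\dot{\tilde x}(\eta)(v-\tilde v)+\mathbf 1_{[\tilde t_0,\sigma_0)}\tilde A\,(\dot\varphi-\dot{\tilde\varphi})(\eta)+\mathbf 1_{[\tilde t_0,\gamma_0)}\tilde f_{x_2}[t]\,(\varphi-\tilde\varphi)(\tau).$$
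Call $(\varphi,u,v,s)$ a *variation* if $s\in(\tilde t_0,\tilde t_1)\setminus(P\cup\{\gamma_0\})$ is a Lebesgue point of both $g$ and $\Psi g$. For given $\varphi,u,v$, almost every $s\in(\tilde t_0,\tilde t_1)$ qualifies.

Fix finitely many variations $(\varphi_j,u_j,v_j,s_j)$, $j=1,\dots,k$, with associated functions $g_j,w_j$. For small
$$\varepsilon=(\theta_0,\theta_1,\xi,\lambda)\in\mathcal C=S\times S\times\mathbb R^n\times[0,\infty)^k,$$
the intervals $E_j=s_j+[\sum_{i<j}\lambda_i,\sum_{i\le j}\lambda_i)$ are disjoint, even if some of the $s_j$ coincide. Let $u^\lambda$ equal $u_j$ on $E_j$ and $\tilde u$ elsewhere, and put
$$\varphi^\lambda=\tilde\varphi+\sum_j\lambda_j(\varphi_j-\tilde\varphi),\qquad v^\lambda=\tilde v+\sum_j\lambda_j(v_j-\tilde v).$$
Since $M$ and $V$ are convex, $\mu_\varepsilon=(\tilde t_0+\theta_0,\tilde t_1+\theta_1,\tilde x_0+\xi,\varphi^\lambda,u^\lambda,v^\lambda)$ is an element.

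For $y\in L^1(J)$, extended by zero to the left, let $T_\varepsilon y$ be the right-hand side of (9) with $\mu=\mu_\varepsilon$ and $z(t)=\tilde x_0+\xi+\int_a^ty$.

**Lemma 2.** *For small $\varepsilon\in\mathcal C$, problem* (9) *with $\mu=\mu_\varepsilon$ has a unique solution $z_\varepsilon$. It depends continuously on $\varepsilon$ in the uniform norm, and*
$$\|\dot z_\varepsilon-y\|_1\le C\|T_\varepsilon y-y\|_1\qquad\text{for all }y\in L^1(J).\tag{12}$$

*Proof.* Because of the cutoff, one integrable function $m\ge1$ bounds $F_{\mu_\varepsilon}$ and its derivatives in $(x_1,x_2)$ for all small $\varepsilon$. We may choose it so that
$$|T_\varepsilon y-T_\varepsilon y'|(t)\le C|y-y'|(\eta(t))+m(t)\int_a^t|y-y'|.$$
Let $p(t)=\int_a^tm$, and give $L^1(J)$ the equivalent norm $\int_Je^{-Np}|y|$. We have $p(t)\ge p(\eta(t))+h$ whenever $\eta(t)\ge a$. Substitution in the first term and Fubini's theorem in the second show that $T_\varepsilon$ has Lipschitz constant at most $Ce^{-Nh}+1/N$. For large $N$ this is at most $1/2$, and the contraction principle gives existence, uniqueness and (12).

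For fixed $y$, the map $\varepsilon\mapsto T_\varepsilon y$ is continuous into $L^1$ by dominated convergence, since the switching times and the ends of the $E_j$ move continuously. Applying (12) with $y=\dot z_{\varepsilon'}$ gives continuity at each $\varepsilon'$. ∎

The same uniqueness argument on $[a,\tilde t_1]$ shows that $z_0=\tilde x$ on $[\tilde t_0,\tilde t_1]$. We use $z_0$ to continue $\tilde x$, and with it $B_1,B_2,w_j$, up to $b$.

**Lemma 3.** *The continuous map $\Phi(\varepsilon)=Q(\tilde t_0+\theta_0,\tilde t_1+\theta_1,\tilde x_0+\xi,z_\varepsilon(\tilde t_1+\theta_1))$ satisfies $\Phi(\varepsilon)=\Phi(0)+\Lambda\varepsilon+o(|\varepsilon|)$ on $\mathcal C$, where*
$$\begin{aligned}\Lambda\varepsilon={}&(\tilde Q_{t_0}-D)\theta_0+(\tilde Q_{t_1}+\tilde Q_{x_1}c_1^*)\theta_1+(\tilde Q_{x_0}+X(\tilde t_0))\xi\\&+\sum_j\lambda_j\Big(\int_{\tilde t_0}^{\tilde t_1}\Psi w_j\,dt+\Psi(s_j)g_j(s_j)\Big),\\ D={}&\Psi(\tilde t_0^*)c_0^*-\Psi(\sigma_0^*)A^*_{\sigma_0}\dot{\tilde\varphi}(\tilde t_0)\dot\sigma(\tilde t_0)+\Psi(\gamma_0^*)f_1^*\dot\gamma^*.\end{aligned}$$

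*Proof.* We separate the switching times from the variables that enter smoothly. Put
$$H_\varepsilon(t,x_1,x_2,\lambda')=A(t,v^{\lambda'})\dot z_0(\eta)+F_\mu(t,x_1,x_2),$$
where $\mu$ is $\mu_\varepsilon$ with $\varphi^\lambda,v^\lambda$ replaced by $\varphi^{\lambda'},v^{\lambda'}$, the control $u^\lambda$ being kept. Let
$$d=z_\varepsilon-z_0,\qquad\zeta=(z_0,z_0(\tau),0),\qquad\delta\zeta=(d,d(\tau),\lambda).$$
Subtracting the equations for $z_\varepsilon$ and $z_0$ gives
$$\dot d=A(t,v^\lambda)\dot d(\eta)+[H_\varepsilon(t,\zeta+\delta\zeta)-H_\varepsilon(t,\zeta)]+r_\varepsilon,\tag{13}$$
where $r_\varepsilon=H_\varepsilon(t,\zeta)-H_0(t,\zeta)$.

*The needles.* Let $I$ be the interval between $\tilde t_0$ and $\tilde t_0+\theta_0$. For small $\varepsilon$, the $E_j$ miss $I$ and $\gamma(I)$. Hence, almost everywhere,
$$\begin{aligned}r_\varepsilon=\sum_j\mathbf 1_{E_j}g_j-\operatorname{sgn}\theta_0\,\Big\{&\mathbf 1_I[\tilde A\dot{\tilde\varphi}(\eta)+\tilde f(t,z_0,\tilde\varphi(\tau))]-\mathbf 1_{\sigma(I)}\tilde A\dot{\tilde\varphi}(\eta)\\&+\mathbf 1_{\gamma(I)}[\tilde f(t,z_0,z_0(\tau))-\tilde f(t,z_0,\tilde\varphi(\tau))]\Big\}.\end{aligned}$$
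The intervals $I,\sigma(I),\gamma(I)$ adjoin $\tilde t_0,\sigma_0,\gamma_0$ on a side allowed by $S$. Up to $o(\theta_0)$, their signed lengths are $\theta_0$, $\dot\sigma(\tilde t_0)\theta_0$ and $\dot\gamma^*\theta_0$. Since $z_0$ is continuous and $z_0(\tilde t_0)=\tilde x_0$, the functions multiplying their indicators tend there to $c_0^*$, $A^*_{\sigma_0}\dot{\tilde\varphi}(\tilde t_0)$ and $f_1^*$. Each $E_j$ has length $\lambda_j$ and lies within $C|\varepsilon|$ of the Lebesgue point $s_j$. Therefore
$$\|r_\varepsilon\|_1=O(|\varepsilon|),\qquad\int_a^{\tilde t_1}\Psi r_\varepsilon\,dt=\sum_j\lambda_j\Psi(s_j)g_j(s_j)-D\theta_0+o(|\varepsilon|).\tag{14}$$

*The smooth part.* For small $\varepsilon$ and $\lambda'$, the derivative $H'_\varepsilon$ with respect to $(x_1,x_2,\lambda')$ is bounded by a fixed integrable function of $t$. Thus
$$T_\varepsilon\dot z_0-\dot z_0=H_\varepsilon(t,\zeta+(\xi,\xi,\lambda))-H_\varepsilon(t,\zeta)+r_\varepsilon$$
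is $O(|\varepsilon|)$ in $L^1$, and (12) gives $\|\dot d\|_1+\sup|d|=O(|\varepsilon|)$.

For each $t\notin\{\tilde t_0,\sigma_0,\gamma_0,s_1,\dots,s_k\}$, we have $H_\varepsilon(t,\cdot)=H_0(t,\cdot)$ once $\varepsilon$ is small. By dominated convergence, as $\varepsilon\to0$,
$$\int_0^1H'_\varepsilon(t,\zeta+\alpha\,\delta\zeta)\,d\alpha\longrightarrow H_0'(t,\zeta)=(B_1,B_2,w_1,\dots,w_k)\quad\text{in }L^1(J).$$
The bracket in (13) is this integral applied to $\delta\zeta$. Also, $(A(t,v^\lambda)-\tilde A)\dot d(\eta)$ is $O(|\varepsilon|^2)$ in $L^1$. Consequently
$$\Big\|\mathcal Ld-\sum_j\lambda_jw_j-r_\varepsilon\Big\|_1=o(|\varepsilon|).\tag{15}$$

*The final moment.* Let $I'$ be the interval between $\tilde t_1$ and $\tilde t_1+\theta_1$, and put $\beta_i=\int_{\eta^i(I')}|\dot d|$. Suppose $\eta^i(\tilde t_1)\in P$. The interval $\eta^i(I')$ then shrinks to a point different from $\tilde t_0,\sigma_0,\gamma_0$ and all $s_j$, so $r_\varepsilon$ vanishes on it for small $\varepsilon$. The terms $B_1d$, $B_2d(\tau)$ and $\lambda_jw_j$ are bounded by $|\varepsilon|$ times a fixed integrable function, so their $L^1$ norms on this interval are $o(|\varepsilon|)$. Hence (15) gives
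$$\beta_i\le C\beta_{i+1}+o(|\varepsilon|).$$
For the first $i$ with $\eta^i(\tilde t_1)<\tilde t_0$, we have $\beta_i=0$ when $\varepsilon$ is small. It follows that $\beta_0=o(|\varepsilon|)$.

Near $\tilde t_1$ we have $\dot z_0=\tilde A\dot{\tilde x}(\eta)+\tilde f[t]$. This tends to $c_1^*$ from the sides allowed by $S$, because $\tilde x$ is continuous at $\tilde t_1$ and at $\tau(\tilde t_1)>\tilde t_0$. Therefore
$$z_\varepsilon(\tilde t_1+\theta_1)=\tilde x(\tilde t_1)+c_1^*\theta_1+d(\tilde t_1)+o(|\varepsilon|).$$
Expand $Q$ to first order and evaluate $\tilde Q_{x_1}d(\tilde t_1)$ by (11), (15) and (14). This gives the stated formula. ∎

**Lemma 4.** *Let $\mathcal C$ be a finite-dimensional convex cone containing $0$. Let $\Phi=(\Phi^0,\dots,\Phi^l)^T$ be continuous near $0$ in $\mathcal C$, with $\Phi(\varepsilon)=\Phi(0)+\Lambda\varepsilon+R(\varepsilon)$, where $\Lambda$ is linear and $R(\varepsilon)=o(|\varepsilon|)$. Suppose that $0$ locally minimizes $\Phi^0$ subject to $\Phi^i=\Phi^i(0)$, $i=1,\dots,l$. Then some unit row vector $\pi$ satisfies $\pi_0\le0$ and $\pi\Lambda\varepsilon\le0$ on $\mathcal C$.*

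*Proof.* Let $e_0,\dots,e_l$ be the standard basis. If the convex cone $\Lambda\mathcal C+[0,\infty)e_0$ is not all of $\mathbb R^{l+1}$, it lies in a half-space $\{\pi y\le0\}$, and we are done.

Otherwise, choose representations of the vectors $\pm e_i$ in this cone. Combine them, using as coefficients the positive and negative parts of the coordinates of $y\in\mathbb R^{l+1}$. This gives continuous functions $\varepsilon(y)\in\mathcal C$ and $\beta(y)\ge0$ with
$$\Lambda\varepsilon(y)+\beta(y)e_0=y,\qquad|\varepsilon(y)|\le C|y|.$$
For small $\alpha>0$, the map $y\mapsto-\alpha e_0-R(\varepsilon(y))$ sends the ball $|y|\le2\alpha$ into itself. By Brouwer's theorem it has a fixed point $y$, and there
$$\Phi(\varepsilon(y))-\Phi(0)=-(\alpha+\beta(y))e_0 .$$
Since $|\varepsilon(y)|\le2C\alpha$, this contradicts local minimality. ∎

**Proof of Theorems 1–3.** For small $\varepsilon$, the values of $\varphi^\lambda$, and those of $z_\varepsilon$ up to time $\tilde t_1+\theta_1$, are uniformly close to $K$. The cutoff is thus inactive, and $z_\varepsilon$ gives a solution of the original problem (1), (2) for $\mu_\varepsilon$. For the original $f$ we also have
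$$\|f^{u^\lambda}-\tilde f\|_{K_0}\le2\sum_j\int_{E_j}m_{K_0,W}\,dt\longrightarrow0,$$
where $W\subset G$ is a compact set containing the ranges of $\tilde u,u_1,\dots,u_k$. The other terms in Definition 3 are $O(|\varepsilon|)$. Local optimality of $\tilde\mu$ therefore allows us to apply Lemma 4 to the map of Lemma 3.

We obtain a unit vector $\pi$ such that
$$\begin{gathered}\pi_0\le0,\qquad\pi(\tilde Q_{x_0}+X(\tilde t_0))=0,\\ \pi(\tilde Q_{t_0}-D)\theta\le0,\qquad\pi(\tilde Q_{t_1}+\tilde Q_{x_1}c_1^*)\theta\le0\qquad(\theta\in S),\end{gathered}\tag{16}$$
and such that each of the $k$ chosen variations satisfies
$$\pi\Big(\int_{\tilde t_0}^{\tilde t_1}\Psi w\,dt+\Psi(s)g(s)\Big)\le0.\tag{17}$$
The quantities $X,\Psi,D$ do not depend on the chosen variations. So each variation defines, by (16) and (17), a closed subset of the unit sphere, and any finitely many of these subsets intersect. By compactness, one $\pi$ satisfies (16) and (17) for all variations.

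Put $\chi=\pi X$ and $\psi=\pi\Psi$. By (10), they solve (3), and $\psi(\tilde t_1)=\chi(\tilde t_1)=\pi\tilde Q_{x_1}$. Together with (16), this gives (7).

For a variation $(\varphi,\tilde u,\tilde v,s)$, inequality (17) becomes (4) once $\tau(t)$ and $\eta(t)$ are taken as variables of integration. For $(\tilde\varphi,\tilde u,v,s)$ it is (6). For $(\tilde\varphi,u,\tilde v,s)$ it says that $\psi(s)(f^u[s]-\tilde f[s])\le0$ for almost every $s\in(\tilde t_0,\tilde t_1)$, and integration gives (5).

Finally, (10) yields $\psi(\tilde t_0^*)=\chi(\tilde t_0)+\psi(\sigma_0^*)A^*_{\sigma_0}\dot\sigma(\tilde t_0)$. Hence
$$\pi D=\chi(\tilde t_0)c_0^*+\psi(\sigma_0^*)A^*_{\sigma_0}[c_0^*-\dot{\tilde\varphi}(\tilde t_0)]\dot\sigma(\tilde t_0)+\psi(\gamma_0^*)f_1^*\dot\gamma^* .$$
The second line of (16) is now (8) when $S=(-\infty,0]$. It gives the inequalities of Theorem 2 when $S=[0,\infty)$, and the equalities of Theorem 3 when $S=\mathbb R$. ∎
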